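# Agnostic Learning of Well-Conditioned ReLU Networks of Arbitrary Width and Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic learning of two-layer ReLU networks with vector outputs and well-conditioned layers, under Gaussian marginals and the squared loss. Known algorithms for this class that are polynomial in the width $k$ require the label noise to be random. We give an algorithm that tolerates arbitrary labels. In time polynomial in the dimensions, the width and $1/\varepsilon$, it returns a network with $O(k)$ hidden units and loss $O(\mathrm{OPT})+\varepsilon$. The biases and the relative sizes of the units are unrestricted. The approximation factor and the exponent of the running time depend only on the conditioning.

The main obstacle is the presence of rarely active units, which noise can hide from correlational queries. Guo and Vijayaraghavan locate one such unit by thresholding a scalar label and running PCA. We show how to extract a suitable scalar label from the noisy output of a whole network. We also prove that the assumption on the output layer cannot be dropped: with a scalar output, no efficient statistical query algorithm achieves a constant factor, even for orthonormal hidden weights.

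**Keywords:** agnostic learning, two-layer networks, arbitrary bias, thresholded PCA

## 1 Introduction

A two-layer ReLU network with $k$ hidden units maps $x\in\mathbb R^d$ to
$$f(x)=\sum_{i=1}^k a_iu_i\,\sigma(\langle v_i,x\rangle+b_i)\in\mathbb R^m,\qquad \sigma(z)=\max\{z,0\},$$
where $u_i,v_i$ are unit vectors, $a_i\ge0$ and $b_i\in\mathbb R$. Signs are carried by the $u_i$. We call $f$ *$\kappa$-conditioned* if $U=[u_1\cdots u_k]$ and $V=[v_1\cdots v_k]$ each have $k$ singular values in $[1/\kappa,\kappa]$. For example, random directions give a constant $\kappa$ with high probability when $k\le0.9\min(d,m)$. For a distribution $\mathcal D$ of pairs $(x,y)$, let
$$L(h)=\mathbb E|y-h(x)|^2,\qquad \mathrm{OPT}=\inf_f L(f),$$
where $f$ ranges over $\kappa$-conditioned networks with at most $k$ units and all $a_i\le W$.

Networks with two full-rank layers are a basic example of a learnable class of unbounded width. Bakshi, Jayaram and Woodruff [BJW19] and Ge et al. [GKLW19] learn them in polynomial time when there are no biases and the noise is random with mean zero. For more general noise, the algorithm of [BJW19] takes time exponential in $k^2$, and the noise must still be independent of the inputs. This leaves the following question.

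*Can well-conditioned two-layer networks be learned to loss $O(\mathrm{OPT})+\varepsilon$ from arbitrary labels, in time polynomial in the width and with a factor independent of the width?*

For one neuron, constant factors are known without bias [DGK+20] and with arbitrary bias [GV25, ZWDD25]. The extensions to networks that we know of pay for the width. Liu, Wang and Yan [LWY27] give an approximation scheme for each fixed scalar-output architecture, with an exponent that may depend on the architecture. Zheng [Zhe26] obtains the factor $O(k^3\log^5(2k/\varepsilon))$ for positive scalar networks without biases.

We answer the question positively. To our knowledge, the result is new even when all biases are zero.

**Theorem 1.1.** *For every $\kappa\ge1$ there are constants $\alpha,C$ such that the following holds for all $W\ge1$ and $\varepsilon,\delta\in(0,1)$. Suppose $x\sim\mathcal N(0,I_d)$ and $\mathbb E|y|^2\le W^2$. Algorithm 1 uses $(2dmW/\varepsilon\delta)^{C}$ samples and time. With probability at least $1-\delta$, it outputs a two-layer ReLU network $h$ with $O(k)$ hidden units and*
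$$L(h)\le\alpha\cdot\mathrm{OPT}+\varepsilon .$$

Here $k\le\min(d,m)$, and the constant in $O(k)$ is absolute. The output need not be $\kappa$-conditioned. We have not optimized the dependence on $\kappa$.

Our starting point is the work of Guo and Vijayaraghavan [GV25]. They observe that a unit with very negative bias has almost no low-degree Hermite mass. They deduce that correlational statistical query (CSQ) algorithms cannot efficiently achieve a constant factor, even for $k=m=1$. In particular, decomposing input–label correlation tensors cannot prove Theorem 1.1. Their remedy is *thresholded PCA*. Noise of small $L^2$ norm can rarely push a label over a threshold, and a rare event has limited second moments under the Gaussian. We use this remedy to find the rarely active units of a wide network, one at a time.

Their Hermite observation also shows that some assumption on $U$ is needed, for all statistical query (SQ) algorithms.

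**Theorem 1.2.** *For every $\alpha\ge1$ and $D\in\mathbb N$ there are constants $k,W,\varepsilon>0$ such that the following holds for large $d$. Consider scalar-output networks with $k$ units, orthonormal $v_i$ and $a_i\le W$, and labels $|y|\le W$. An SQ algorithm that achieves loss $\alpha\cdot\mathrm{OPT}+\varepsilon$ against this class under Gaussian marginals needs $2^{d^{\Omega(1)}}$ queries or tolerance below $d^{-D}$.*

Appendix A discusses further related work and the origin of our tools.

## 2 Warm-up and preliminaries

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2$ norm of a random vector or the operator norm of a matrix. Let $n=2dmW/\varepsilon\delta$, and let "poly" mean $n^{O(1)}$. Constants hidden in $\lesssim$, $\asymp$ and a generic $C$ depend only on $\kappa$. Until Appendix E, they do not depend on the tunable constants $Q,t_0,K,B,C_*$.

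Let $\varphi,\Phi$ be the Gaussian pdf and cdf. For a threshold $t\ge0$ we always write $T=1+t$ and $p=\Phi(-t)$. For $z\sim\mathcal N(0,1)$ and $1\le j\le4$, the Mills ratio gives
$$\varphi(t)\asymp Tp,\qquad \mathbb P[0\le z-t\le1/T]\asymp p,\qquad \mathbb E\,\sigma(z-t)^j\asymp p/T^j. \tag{1}$$
Outside Section 3.4 we work with population expectations. Appendix E accounts for their estimation.

**Normalizing the target.** Fix a network $f$ with $L(f)\le\mathrm{OPT}+\varepsilon$. It is $\kappa^2W$-Lipschitz and has $\|f\|\le3W$. Projecting labels onto a ball of polynomial radius therefore increases $\|y-f\|$ by at most $\sqrt\varepsilon$, so we assume $|y|\le\mathrm{poly}$. Using $\sigma(z)=z+\sigma(-z)$, write
$$f(x)=\ell(x)+\sum_i a_iu_i\,\sigma(z_i-t_i),\qquad z_i=\langle v_i,x\rangle,\quad t_i\ge0,$$
with $\ell$ affine. Delete the units with $t_i>C\sqrt{\log n}$, and round the other thresholds to a grid $\mathbb T$ of spacing $n^{-2}$. This moves $f$ by $O(\sqrt\varepsilon)$, and $f$ still takes values in a $k$-dimensional subspace. Put
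$$e=y-f(x),\qquad \mathrm{OPT}_+=\|e\|^2+\varepsilon\lesssim\mathrm{OPT}+\varepsilon.$$
By the triangle inequality and a rescaling of $\varepsilon$, it suffices to achieve $\|y-h\|^2=O(\mathrm{OPT}_+)$.

The *size* of unit $i$ is $\lambda_i=a_i\sqrt{p_i}/T_i$, which is comparable to its $L^2$ norm. Its *center* is $t_iv_i$. Let $u_i^*,v_i^*$ be the dual bases of $(u_i),(v_i)$ within their spans. Each dual basis forms a matrix of norm at most $\kappa$.

Let $\Gamma=V^\top V$. We have $|\Gamma_{il}|\le1-\kappa^{-2}$ for $i\ne l$, and $\sum_l\Gamma_{il}^2\le\kappa^2$. The Schur product theorem and a row-sum bound then show that the entrywise powers satisfy
$$\Gamma^{\circ j}\succeq\kappa^{-2}I,\qquad \|\Gamma^{\circ j}-I\|\le\kappa^2(1-\kappa^{-2})^{j-2}\qquad(j\ge2). \tag{2}$$

**Dividing the noise among the units.** Let $\partial_r^*H=\langle r,x\rangle H-\partial_rH$, so that $\mathbb E[F\,\partial_r^*H]=\mathbb E[H\,\partial_rF]$ for Lipschitz $F$. Let $\|H\|_{1,2}^2=\|H\|^2+\|\nabla H\|^2$.

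**Lemma 2.1.** *If $r_1,\dots,r_k$ are the columns of a matrix of norm at most $\kappa$, then $\|\sum_i\partial^*_{r_i}H_i\|^2\le\kappa^2\sum_i\|H_i\|_{1,2}^2$. If moreover all $\|H_i\|_{1,2}\le1$, then $\sum_i|\mathbb E[g\,\partial_{r_i}^*H_i]|^2\le\kappa^2\|g\|^2$ for every random vector $g$.*

*Proof.* For $X=\sum_iH_ir_i$, the first sum equals $\langle X,x\rangle-\operatorname{div}X$. Integrating by parts, its second moment is $\mathbb E|X|^2+\mathbb E\operatorname{tr}((\nabla X)^2)\le\mathbb E|X|^2+\mathbb E\|\nabla X\|_F^2$. This gives the first claim. The second is its dual, applied to each coordinate of $g$. ∎

For $a\in[m]$, let $N_a$ be the component of $\mathbb E[e_a(xx^\top-I)]$ that is Frobenius-orthogonal to all $v_jv_j^\top$. Define the *noise share* $\nu_i$ by
$$\nu_i^2=\frac\varepsilon k+\|\langle u_i^*,e\rangle\|^2+\sup_{\|H\|_{1,2}\le1}\big|\mathbb E[e\,\partial^*_{v_i^*}H]\big|^2+\sum_a|N_av_i|^2 .$$
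Lemma 2.1 and Bessel's inequality $\|N_a\|_F^2\le2\|e_a\|^2$ give
$$\sum_i\nu_i^2\lesssim\mathrm{OPT}_+. \tag{3}$$

Our algorithm grows a list $\mathcal L$ of pairs $(v,t)$ with $|v|=1$ and $t\in\mathbb T$. Let $C_*\ge1$ be a large constant. Unit $i$ is *good* if $\lambda_i\ge C_*\nu_i$. A good unit is *found* if $\mathcal L$ contains a pair $(v,t_i)$ with
$$T_i|v-v_i|\le C_*\nu_i/\lambda_i.$$
By (3), the units that are not good have total squared size $\lesssim C_*^2\mathrm{OPT}_+$, so we can afford to miss them.

### 2.2 Challenges with many rarely active units

If we knew $u_i^*$, then $\langle u_i^*,y\rangle$ would be a noisy single neuron plus an affine function. We could then isolate its active region by thresholding. Without $u_i^*$ there is no evident label to threshold. When $kp\gg1$, many units fire on every input, so $|y|$ says little about any one of them. Moreover, the noise may have $k/100$ times the energy of a unit, and it may consist of spikes that are rarer and taller than the true activations.

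We construct a label in three steps. A semidefinite program suppresses the units already found. Convex projections then remove the spikes that would dominate a second moment matrix. Finally, a random contraction produces a scalar with a constant fraction of its energy on the active region of one missing unit.

## 3 Algorithmic results

> **Algorithm 1.** Start with $\mathcal L=\emptyset$. The subroutine $\mathrm{Refine}$ of Section 3.1 adds pairs to $\mathcal L$.
>
> 1. Run the routine of Section 3.2 poly times, and refine every output.
> 2. Repeat $k$ times:
>    - Solve the program (5), and refine the direction of every active pair.
>    - Run thresholded PCA (Section 3.4) poly times on the resulting residual, and refine the direction of every nonzero output.
> 3. Solve (5) again, and assemble $h$ from its solution (Appendix E).

We analyze the local step first, since it determines how accurate a warm start must be.

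### 3.1 Banded regression

Given a unit vector $\hat v$, a threshold $t$ and $\nu>0$, put $\hat z=\langle\hat v,x\rangle$ and $\Omega=\{T|\hat z-t|\ge B\}$. Thus $\Omega$ omits a band around the estimated kink. One *step* minimizes
$$\mathbb E\Big[\mathbf 1_\Omega\big(\mathbf 1\{\hat z>t\}(\langle\theta,x\rangle-c)+\ell'(x)-\langle w,y\rangle\big)^2\Big]+\nu^2|w|^2 \tag{4}$$
over $w\in\mathbb R^m$, $c\in\mathbb R$, affine $\ell'$, and $\theta$ with $\langle\theta,\hat v\rangle=1$. It then replaces $\hat v$ by $\theta/|\theta|$.

For each $t\in\mathbb T$ and each power of two $\nu\in[1/n,n]$, $\mathrm{Refine}(\hat v)$ runs $O(\log n)$ steps from $\hat v$ and adds the resulting pair to $\mathcal L$.

**Theorem 3.1.** *There is a constant $\omega_0\in(0,1/(2\kappa)]$ with the following property. For every $K\ge1$ there is $B$ such that, for all sufficiently large $C_*$, $\mathrm{Refine}(\hat v)$ finds each good unit $i$ with $|\hat v-v_i|\le\min(\omega_0,K/T_i)$.*

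The proof is in Appendix C. It tests the residual of (4) along $v_i^*$, a direction in which all other units are constant.

### 3.2 Random contractions and moderate bias

Both of our warm starts use the following rounding argument, adapted from [MSS16].

**Lemma 3.2.** *Let $\Xi=\sum_j\zeta_jY_j$, where the $\zeta_j$ are independent standard Gaussians and the $Y_j$ have at most $n$ rows and columns. Suppose $\|\sum Y_jY_j^\top\|,\|\sum Y_j^\top Y_j\|\le M$ with $M\ge1$. Let $G=\sum c_jY_j$ with $0<|c|\le2$, and let $\gamma\in(0,1)$. With probability $n^{-O(M/\gamma^2)}$, some positive multiple of $\Xi$ is within $\gamma$ of $G$ in operator norm.*

*Proof.* Splitting $\zeta$ along $c$ gives $\Xi=\zeta_0G/|c|+\Xi'$, with $\zeta_0\sim\mathcal N(0,1)$ independent of $\Xi'$. Jensen's inequality and the bound for Gaussian matrix series [Tro15, Theorem 4.1.1] give $\mathbb E\|\Xi'\|\le\mathbb E\|\Xi\|\le R:=\sqrt{2M\log2n}$. With the claimed probability, $\|\Xi'\|\le2R$ and $\zeta_0\ge4R/\gamma$. Multiply by $|c|/\zeta_0$. ∎

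Define the linear map $\mathcal T(w)=\mathbb E[\langle w,y\rangle(xx^\top-I)]$. For each power of two $\nu\in[1/n,n]$, our first routine draws
$$\Xi=\mathcal T(\mathcal T^*\mathcal T+\nu^2I)^{-1/2}\zeta,\qquad\zeta\sim\mathcal N(0,I_m).$$
Let $\Pi$ project onto the eigenvectors of $\mathbb E\,\Xi^2$ with eigenvalue at most a large constant $M$. The routine outputs both signs of the top eigenvector of $\Pi\Xi\Pi$.

**Lemma 3.3.** *Fix $t_0$ and let $C_*$ be sufficiently large. If $i$ is good and $t_i\le t_0$, then with probability at least $1/\mathrm{poly}$ some output is within $\omega_0$ of $v_i$.*

The proof is in Appendix D.

### 3.3 Isolating the missing units

For $l=(v,t)\in\mathcal L$, let $h_l$ be the least-squares predictor of $y$ from the features $1$, $x$ and $\sigma(\langle v,x\rangle-t)$. Let $h_0$ be the least-squares affine predictor, and put $\Sigma_l=\mathbb E(y-h_l)(y-h_l)^\top$. For a large constant $Q$ we solve
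$$\min_{X_0,X_l\succeq0}\ \operatorname{tr}(X_0\Sigma_0)+Q\sum_{l\in\mathcal L}\operatorname{tr}(X_l\Sigma_l)\quad\text{subject to}\quad\kappa^{-2}I\preceq X_0+\sum_{l\in\mathcal L}X_l\preceq\kappa^2I. \tag{5}$$
A pair $l$ is *active* if $X_l\neq0$. By Carathéodory's theorem, we can efficiently rescale the $X_l$ so that at most $m^2+1$ pairs are active, without changing their sum or the objective.

Let $S$ be the set of good units not yet found, and let $E=\sum_{i\in S}\lambda_i^2$.

**Lemma 3.4.** *The value of (5) is $\lesssim E+QC_*^2\mathrm{OPT}_+$.*

*Proof.* For each found $i$, assign $u_i^*u_i^{*\top}$ to a pair that finds it. Up to an affine function, $\langle u_i^*,y\rangle$ equals $a_i\sigma(z_i-t_i)+\langle u_i^*,e\rangle$. By Lemma B.1, this assignment costs $\lesssim QC_*^2\nu_i^2$.

For every other $i$, put $u_i^*u_i^{*\top}$ into $X_0$, at cost $\lesssim\lambda_i^2+\nu_i^2$. Also put the projector onto $\operatorname{span}(u_i)^\perp$ into $X_0$, at cost at most $\|e\|^2$. This solution is feasible, and (3) bounds its total cost. ∎

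The next lemma says that a distant pair cannot explain a missing unit. It is proved in Appendix D.

**Lemma 3.5.** *There is an absolute constant $K_1$ such that the following holds. If $|tv-t_iv_i|\ge K_1$ for all $i\in S$, then for all $w$, $c$ and affine $\ell'$,*
$$\sum_{i\in S}\lambda_i^2\langle w,u_i\rangle^2\lesssim\big\|\langle w,f\rangle-c\,\sigma(\langle v,x\rangle-t)-\ell'\big\|^2.$$

Define the *residual* $r=X_0^{1/2}(y-h_0)$, and let $\tilde u_i=X_0^{1/2}u_i$. The matrix with columns $\tilde u_i$ has norm at most $\kappa^2$.

**Proposition 3.6.** *Let $Q$ be sufficiently large, and suppose $E>QC_*^2\mathrm{OPT}_+$. Then either $|tv-t_iv_i|<K_1$ for some active $(v,t)$ and some $i\in S$, or*
$$\|r\|^2\lesssim E,\qquad\sum_{i\in S}\lambda_i^2|\tilde u_i|^2\gtrsim E,\qquad\|e\|^2\le E/Q. \tag{6}$$

*Proof.* The last bound is immediate. Lemma 3.4 gives $\|r\|^2\lesssim E$ and $\sum_{l\in\mathcal L}\operatorname{tr}(X_l\Sigma_l)\lesssim E/Q$. If the first alternative fails, write each $X_l$ as a sum of matrices $ww^\top$ and apply Lemma 3.5:
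$$\sum_{i\in S}\lambda_i^2\sum_{l\in\mathcal L}u_i^\top X_lu_i\lesssim\sum_{l\in\mathcal L}\|X_l^{1/2}(f-h_l)\|^2\lesssim\sum_{l\in\mathcal L}\operatorname{tr}(X_l\Sigma_l)+\|e\|^2\lesssim E/Q.$$
The lower constraint in (5) now gives $\sum_{i\in S}\lambda_i^2u_i^\top X_0u_i\ge E/(2\kappa^2)$. ∎

### 3.4 Thresholded PCA on a learned label

Draw $N=\mathrm{poly}$ fresh samples. Write $\hat{\mathbb E}$, $\hat{\mathbb P}$ and $\langle\cdot,\cdot\rangle_N$ for empirical means, probabilities and inner products. For a small constant $\gamma$, let $\mathcal K$ be the set of $\mathbb R^m$-valued functions $g$ on the sample that admit a pointwise decomposition $gx^\top=Z+Z'$ with
$$\hat{\mathbb E}ZZ^\top\preceq I,\qquad\hat{\mathbb E}Z^\top Z\preceq I,\qquad\hat{\mathbb E}\langle Y,Z'\rangle^2\le\gamma^2\|Y\|_F^2\ \text{ for all }Y\in\mathbb R^{m\times d}.$$
The set $\mathcal K$ is compact and convex and contains $0$. Projection onto it is a semidefinite program. The routine has three steps.

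1. Go through the integers $j$ with $1/n\le2^j\le Cn$ in increasing order, starting from the remainder $r$. Let $g_j$ be the projection of the current remainder $r_{j-1}$ onto $2^j\mathcal K$, and put $r_j=r_{j-1}-g_j$.
2. For each $g=2^{-j}g_j$, take the matrices $Z_1,\dots,Z_N$ of its decomposition and draw $\Xi=N^{-1/2}\sum_s\zeta_sZ_s$. Let $(u,v)$ be the top singular pair of $\Xi$. Form the label $F=\langle u,g\rangle\langle v,x\rangle$.
3. For each $F$ and each $t\in\mathbb T$, let $A=\{|F|\ge c_0/\sqrt p\}$, where $c_0$ is a small constant, and let $D=\lceil T^2\rceil$. If $A$ is nonempty, let $P$ project onto the top $\min(D,d)$ eigenvectors of $\hat{\mathbb E}[xx^\top\mid A]$. Output $P\bar x$, where $\bar x$ is the average of $D$ independent uniform points of $A$.

**Theorem 3.7.** *There is a constant $K_0$ such that the following holds for all sufficiently large $Q$ and $t_0$. Suppose $S\neq\emptyset$, (6) holds, and $t_i\ge t_0$ for all $i\in S$. With probability at least $1/\mathrm{poly}$, some output is within $K_0$ of the center of a unit in $S$.*

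#### 3.4.1 Key lemmas

Fix a smooth nonzero function $\beta\ge0$ supported in $[0,1]$. Define
$$\beta_i=\frac{\beta(T_i(z_i-t_i))}{T_i\sqrt{p_i}},\qquad G_i=\frac{T_i\mathbf 1\{z_i>t_i\}}{\sqrt{p_i}},\qquad\psi_i=\partial^*_{v_i}\beta_i.$$
Both $\beta_i$ and $\psi_i$ are supported on the slab $I_i=\{0\le z_i-t_i\le1/T_i\}$. By (1),
$$\|\beta_i\|_{1,2}\lesssim1,\qquad\operatorname{Cov}(\beta_i,G_i)\asymp1,\qquad|\psi_i|\lesssim p_i^{-1/2}. \tag{7}$$
For $S'\subseteq S$, let $\Psi_{S'}=\sum_{i\in S'}\lambda_i\tilde u_i\psi_i$. We assume the hypotheses of Theorem 3.7 throughout. The first lemma is proved in Appendix D.

**Lemma 3.8.** *With probability at least $1/2$, the sample has the following properties.*

- *(a) $\|r\|_N^2\lesssim E$ and $\langle r,\Psi_S\rangle_N\gtrsim E$.*
- *(b) For $i\in S$, $\hat{\mathbb P}[I_i]\asymp p_i$ and $\hat{\mathbb E}[\mathbf 1_{I_i}(x-t_iv_i)(x-t_iv_i)^\top]\preceq Cp_iI$.*
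- *(c) For all vectors $\xi_i\perp v_i$, $\hat{\mathbb E}\big(\sum_{i\in S}\psi_i\langle\xi_i,x\rangle\big)^2\lesssim\sum_i|\xi_i|^2$.*
- *(d) For $i\in S$ and every orthogonal projector $P$ of rank at most $\lceil T_i^2\rceil$, $\hat{\mathbb E}(|Px|^2-CT_i^2)_+\le p_i$.*

Fix such a sample. We show that one of the pieces $g_j$ correlates with a missing unit.

**Lemma 3.9.** *There is a constant $\eta>0$, independent of $\gamma$, such that if $t_0\ge1/\gamma$, then $\langle2^{-j}g_j,\tilde u_i\psi_i\rangle_N\ge\eta/T_i$ for some $j$ and some $i\in S$.*

*Proof.* Let $S_j=\{i\in S:2^{j-1}<\lambda_iT_i\le2^j\}$. Good units have $\lambda_iT_i\in[1/n,n]$. We first show that $\Psi_{S_j}\in C2^j\mathcal K$, with $C$ independent of $\gamma$. Decompose $\Psi_{S_j}x^\top$ into
$$Z=\sum_{i\in S_j}\lambda_i\psi_iz_i\,\tilde u_iv_i^\top,\qquad Z'=\sum_{i\in S_j}\lambda_i\psi_i\,\tilde u_i(x-z_iv_i)^\top.$$
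By (7) and (b), $\hat{\mathbb E}\psi_i^2z_i^2\lesssim T_i^2$. Hence for unit vectors $u,v$,
$$\hat{\mathbb E}|Z^\top u|^2\lesssim\sum_{i\in S_j}\lambda_i^2T_i^2\langle\tilde u_i,u\rangle^2\lesssim4^j,\qquad\hat{\mathbb E}|Zv|^2\lesssim\sum_{i\in S_j}\lambda_i^2T_i^2\langle v_i,v\rangle^2\lesssim4^j.$$
Next apply (c) with $\xi_i=\lambda_i(I-v_iv_i^\top)Y^\top\tilde u_i$ for $i\in S_j$. Since $\lambda_i\le\gamma2^j$, this gives $\hat{\mathbb E}\langle Y,Z'\rangle^2\lesssim\gamma^24^j\|Y\|_F^2$, which proves the claim.

Optimality of the projection means that $\langle r_j,g\rangle_N\le\langle r_j,g_j\rangle_N$ for all $g\in2^j\mathcal K$. In particular, $\langle r_j,g_j\rangle_N\ge0$. Expanding $\|r_j+g_j\|_N^2$ and telescoping gives $\sum_j\langle r_j,g_j\rangle_N\le\|r\|_N^2/2$. Thus, for an integer $J\geq 0$,
$$\sum_j\langle r_{j+J},\Psi_{S_j}\rangle_N\le C2^{-J}\sum_j\langle r_{j+J},g_{j+J}\rangle_N\lesssim2^{-J}E.$$
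Take $J$ to be a large constant, and let the range in step 1 contain all these indices. Since $r=r_{j+J}+\sum_{l\le j+J}g_l$, property (a) yields
$$\sum_j\sum_{l\le j+J}\langle g_l,\Psi_{S_j}\rangle_N\gtrsim E.$$
If the conclusion failed, the left side would be at most $\sum_j\sum_{i\in S_j}\lambda_i\eta2^{j+J+1}/T_i\le\eta2^{J+2}E$. This is impossible for a small constant $\eta$. ∎

Fix these $i$ and $j$, and let $g=2^{-j}g_j$. Let $\tau$ be a small constant multiple of $T_i\psi_i/z_i$, so that $\hat{\mathbb E}\tau^2\le1$. It is supported on $I_i$ and satisfies $|\tau|\lesssim p_i^{-1/2}$.

**Lemma 3.10.** *For a suitable constant $\gamma$, with probability at least $1/\mathrm{poly}$ the label $F$ satisfies $\hat{\mathbb E}F^2\le4$ and $\hat{\mathbb E}[\tau F]\gtrsim1$.*

*Proof.* We have $F=u^\top(Z+Z')v$, so $\|F\|_N\le1+\gamma\le2$. Lemma 3.9 gives $\tilde u_i^\top\hat{\mathbb E}[\tau gx^\top]v_i\gtrsim\eta$. Hence $\|\hat{\mathbb E}[\tau gx^\top]\|\ge\eta'$ for a constant $\eta'\le1$ independent of $\gamma$. Set $\gamma=\eta'/8$.

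By Cauchy–Schwarz, $\|\hat{\mathbb E}[\tau Z']\|_F\le\gamma$. So $G=\hat{\mathbb E}[\tau Z]$ has norm at least $\eta'-\gamma$. Apply Lemma 3.2 with $Y_s=Z_s/\sqrt N$ and $c_s=\tau_s/\sqrt N$. When it succeeds, $u^\top Gv\ge\|G\|-2\gamma$. Therefore $\hat{\mathbb E}[\tau F]\ge\eta'-4\gamma=\eta'/2$. ∎

#### 3.4.2 Proof of Theorem 3.7

Take $t=t_i$ in step 3. Markov's inequality gives $\hat{\mathbb P}[A]\le4p/c_0^2$. Since $\hat{\mathbb E}|\tau|\lesssim\sqrt p$, the complement of $A$ contributes $O(c_0)$ to $\hat{\mathbb E}[\tau F]$. For small $c_0$ we get $\hat{\mathbb E}[\tau F\mathbf 1_A]\gtrsim1$, and so $\hat{\mathbb E}[\tau^2\mathbf 1_A]\gtrsim1$. It follows that
$$\hat{\mathbb P}[A\cap I_i]\asymp\hat{\mathbb P}[A]\asymp p.$$
Let $\mu=\hat{\mathbb E}[x\mid A\cap I_i]$. By (b), $|\mu-t_iv_i|\lesssim1$, and the covariance of $x$ on $A\cap I_i$ is at most $CI$.

Let $\hat M=\hat{\mathbb E}[xx^\top\mid A]$. By (d),
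$$\operatorname{tr}(P\hat M)\le CT^2+p/\hat{\mathbb P}[A]\lesssim D.$$
Hence all eigenvalues of $\hat M$ outside the top $D$ are $O(1)$. Since $\hat M\succeq\mu\mu^\top/C$, this forces $|(I-P)\mu|\lesssim1$.

With probability at least $C^{-D}$, all $D$ points drawn from $A$ lie in $I_i$. This is at least $1/\mathrm{poly}$, because $D=O(\log n)$. Given this event, $\mathbb E|P(\bar x-\mu)|^2\lesssim\operatorname{rank}(P)/D\le1$. By Markov's inequality, $|P\bar x-t_iv_i|\lesssim1$ with conditional probability at least $1/2$. ∎

## 4 Lower bound for SQ algorithms

We now prove Theorem 1.2. A query is a function of $(x,y)$ with values in $[-1,1]$, and the oracle returns its mean up to the tolerance. The idea is that a sum of many rare activations does not reveal which unit fired. As a result, every function of the label has little low-degree Hermite mass.

**The network.** For large $k$, choose $t$ with $p=1/k$. Let $F(z)=T\sum_{i\le k}\sigma(z_i-t)$ for $z\sim\mathcal N(0,I_k)$. By (1), $\operatorname{Var}F=\Theta(1)$ and $\mathbb EF^4=O(1)$, with absolute constants.

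Let $1/\eta$ be a large integer. Round $F$ to the nearest point $\bar F$ of $\mathcal Y=\eta\mathbb Z\cap[0,1/\eta]$. Then $\|F-\bar F\|^2=O(\eta^2)$. Put $g_y=\mathbf 1\{\bar F=y\}$, and let $q_y$ be the part of $g_y$ of Hermite degrees $1,\dots,9D$.

**Lemma 4.1.** *For fixed $\eta$ and $D$, we have $\|q_y\|\to0$ as $k\to\infty$.*

*Proof.* Consider a Hermite coefficient of degree at most $9D$ that involves $s\ge1$ coordinates. For each of these coordinates in turn, subtract from the function its restriction to $z_i=0$. This does not change the coefficient. The resulting function is bounded by $2^s$, and it vanishes unless all $s$ coordinates exceed $t$. The coefficient is therefore at most $(C_DT^{9D}/k)^s$ in absolute value. There are at most $(9Dk)^s$ such coefficients, and $T=O(\sqrt{\log k})$. Sum their squares. ∎

**The labels.** Hypercontractivity gives $\|P\|\le C^D\,\mathbb E|P|$ for polynomials $P$ of degree at most $9D$. By the Hahn–Banach theorem, there is a function $c_y$ with $\|c_y\|_\infty\le C^D\|q_y\|$ whose part of degree at most $9D$ equals $q_y$. Since $\sum_yq_y=0$, we may subtract the average over $y$ and assume $\sum_yc_y=0$. Define
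$$\pi_y(z)=(1-\eta^4)(g_y(z)-c_y(z))+\eta^4/|\mathcal Y|.$$
For large $k$, this is a probability distribution on $\mathcal Y$ that gives mass at least $1-2\eta^4$ to $\bar F(z)$. Each $\pi_y$ has no Hermite mass in degrees $1,\dots,9D$.

For $V\in\mathbb R^{d\times k}$ with orthonormal columns, let $\mathcal D_V$ draw $y$ from $\pi(V^\top x)$. Then $\mathrm{OPT}=O(\eta^2)$ and $\operatorname{Var}y=\Omega(1)$. Choose $\eta$ and $\varepsilon$ small enough that $\alpha\,\mathrm{OPT}+\varepsilon<\operatorname{Var}(y)/2$. Then fix $k$, and put $W=\max(T,1/\eta)$.

**Counting queries.** A random choice gives $2^{d^{\Omega(1)}}$ matrices with pairwise $\|V^\top V'\|\le d^{-1/4}$. Let $\mathcal D_0$ have the same marginals as $\mathcal D_V$, with $x$ and $y$ independent. Put $R_V=d\mathcal D_V/d\mathcal D_0-1$. Expanding in Hermite tensors and using $\operatorname{Var}\pi_y\le\mathbb E\pi_y$,
$$|\mathbb E_{\mathcal D_0}R_VR_{V'}|\le\sum_y\frac{\operatorname{Var}\pi_y}{\mathbb E\pi_y}\|V^\top V'\|^{9D}\le|\mathcal Y|\,\|V^\top V'\|^{9D}.$$
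Suppose the mean of a query differs from its $\mathcal D_0$-mean by more than $d^{-D}$ for $s$ of the matrices. Cauchy–Schwarz gives $s^2d^{-2D}\le|\mathcal Y|(s+s^2d^{-9D/4})$. So $s\le2|\mathcal Y|d^{2D}$ for large $d$.

Fix the learner's randomness, and answer all queries according to $\mathcal D_0$. Unless there are $2^{d^{\Omega(1)}}$ queries, these answers are valid for almost all $V$. Clip the resulting hypothesis to $[0,1/\eta]$, which only lowers its loss. Its loss under $\mathcal D_0$ is at least $\operatorname{Var}y$. After scaling by $\eta^2$, this loss is one more query, so it is at least $\operatorname{Var}y-o(1)$ under almost all $\mathcal D_V$. Averaging over the randomness proves the theorem. ∎

## Appendix A: Related works

**Learning networks.** Score-function tensors were used to train networks in [JSA15], and tensor methods were extended to noiseless biased ReLU networks in [ATV21]. The robust multi-index learner of [DIKR25] has complexity exponential in the number of relevant directions and in $1/\varepsilon$. The results of [DIKR25, LWY27, Zhe26] need no conditioning assumption, so they cover instances that ours does not. For random noise, [BJW19] has a polynomial dependence on the conditioning, which we do not match.

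**Origin of the tools.** PCA after thresholding the label appears in [CM20] for noiseless data. Its use against agnostic noise for a rare activation is due to [GV25]. Lemma 3.8(d) is a subspace version of their $O(p\log(1/p))$ second moment bound, and the weight in Appendix C is a Gaussian shift in the spirit of their reweighting.

The last step of Section 3.4 solves a special case of list-decodable mean estimation [CSV17]. Random contraction and spectral clipping come from robust tensor decomposition [MSS16, SS17]. Successive projection at dyadic scales is modeled on [TNV04]. Section 4 combines the Hermite observation of [GV25] with approximate resilience [DFT+15, HSSV22] and the usual pairwise correlation argument [FGR+13, DKPZ21].

## Appendix B: Gaussian estimates

In the first two lemmas, $v,\hat v$ are unit vectors, $z=\langle v,x\rangle$, $\hat z=\langle\hat v,x\rangle$, $\omega=|v-\hat v|\le1$ and $\rho=T\omega$.

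**Lemma B.1.** *If $\rho\le1$, then $\|\sigma(z-t)-\sigma(\hat z-t)\|\lesssim\omega\sqrt p$.*

*Proof.* By symmetry, the square is at most $2\mathbb E[(z-\hat z)^2\mathbf 1\{z>t\}]$. The component of $v-\hat v$ along $v$ is $\omega^2/2$, so this is $\lesssim p(\omega^2+\omega^4T^2)\lesssim p\omega^2$. ∎

**Lemma B.2.** *Let $\Delta=\sigma(z-t)-\mathbf 1\{\hat z>t\}(z-t)$. If $B\ge4\rho^2$, then*
$$\zeta:=\frac T{\sqrt p}\|\mathbf 1_\Omega\Delta\|\lesssim\rho^{3/2}e^{-B^2/(16\rho^2)}.$$

*Proof.* The variables $Y=T(z-\hat z)\sim\mathcal N(0,\rho^2)$ and $\bar z=(z+\hat z)/2$ are independent. If $\mathbf 1_\Omega\Delta\ne0$, then $t$ lies between $z$ and $\hat z$. In that case $|\Delta|\le|Y|/T$, $|Y|\ge B$ and $|\bar z-t|\le|Y|/(2T)$.

The density of $\bar z$ at $s$ is at most $2\varphi(s)\le2\varphi(t)e^{t|s-t|}$. Therefore
$$\zeta^2\lesssim\mathbb E\big[|Y|^3e^{|Y|/2}\mathbf 1\{|Y|\ge B\}\big]\le e^{-B^2/(8\rho^2)}\,\mathbb E\big[|Y|^3e^{Y^2/(4\rho^2)}\big]\lesssim\rho^3e^{-B^2/(8\rho^2)}.\qquad∎$$

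**Lemma B.3.** *For any pairs $(v_1,t_1),(v_2,t_2)$ with $|t_1v_1-t_2v_2|=R>0$, the functions of Section 3.4.1 satisfy $|\operatorname{Cov}(\beta_1,G_2)|\lesssim(1+R)e^{-R^2/64}$.*

*Proof.* Let $\xi=(t_1v_1-t_2v_2)/R$. Every $x$ satisfies $|\langle\xi,x-t_av_a\rangle|\ge R/2$ for some $a\in\{1,2\}$.

Given $z_a>t_a$, the vector $x-t_av_a$ is a standard Gaussian in $v_a^\perp$ plus an overshoot along $v_a$. The overshoot exceeds $s$ with probability at most $e^{-s^2/2}$. So the inequality for index $a$ has conditional probability at most $3e^{-R^2/32}$. Bounding a minimum of two probabilities by their geometric mean, we get
$$\mathbb P[z_1>t_1,\,z_2>t_2]\lesssim e^{-R^2/64}\sqrt{p_1p_2}.$$
Hence $|\operatorname{Cov}(\beta_1,G_2)|\lesssim(T_2/T_1)(e^{-R^2/64}+\sqrt{p_1p_2})$. Finally, $T_2/T_1\le1+R$ and $\sqrt{p_1p_2}\le e^{-R^2/8}$. ∎

## Appendix C: Omitted proofs from banded regression (Section 3.1)

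We prove Theorem 3.1. Take $t=t_i$ and $\nu\in[\nu_i,2\nu_i]$, drop the index $i$, and use the notation of Appendix B. We analyze one step, assuming $\omega\le\omega_0$, $\rho\le K$ and $B\ge4K^2$. Then $\langle v,\hat v\rangle\ge1/2$ and $\langle v^*,\hat v\rangle\ge1/2$.

**The optimum is small.** Consider the feasible point
$$(w,\theta,c)=(u^*/a,\ v,\ t)/\langle v,\hat v\rangle,\qquad\ell'=\langle w,\ell\rangle.$$
Its residual in (4) is $-\Delta/\langle v,\hat v\rangle-\langle w,e\rangle$. Recall that $1/a=\sqrt p/(T\lambda)$. Hence the minimizer $(w,\theta,c,\ell')$ and its residual $R$ satisfy
$$\|\mathbf 1_\Omega R\|+\nu|w|\lesssim\frac{\sqrt p}T\Big(\zeta+\frac\nu\lambda\Big). \tag{8}$$
Put $g=a\langle w,u\rangle$ and $\theta'=\theta-gv$. Then
$$R=\mathbf 1\{\hat z>t\}(\langle\theta',x\rangle+c')-g\Delta-\langle w,e\rangle+R_0, \tag{9}$$
where $c'\in\mathbb R$, and $R_0$ is an affine function plus a combination of the other units. In particular, $\partial_{v^*}R_0$ is constant.

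**Reweighted test functions.** Let $r=v^*/\langle v^*,\hat v\rangle$. A subscript $\perp$ denotes projection onto $\hat v^\perp$. Use the volume-preserving coordinates
$$x=t\hat v+sr+q,\qquad s=\hat z-t,\quad q\in\hat v^\perp.$$
With $\varphi_d$ the standard Gaussian density in $d$ dimensions, define
$$\Lambda(x)=\frac{\varphi_{d-1}(q)}{\varphi_d(x)}=\frac{\exp(s\langle r_\perp,x\rangle-s^2|r_\perp|^2/2)}{\varphi(t+s)}.$$
Weighting by $\Lambda$ turns the Gaussian into Lebesgue measure in $s$ times a standard Gaussian in $q$.

Choose smooth $\chi_0,\chi_1$ supported in $[-B-1,B+1]$, with values and derivatives $O(1)$. Let $\chi_1=1$ on $[-B,B]$. Let $\chi_0$ be odd, vanish on $[-B,B]$, and have $\int_0^\infty\chi_0=1$. For unit $\xi\perp\hat v$, set
$$H_\xi=\chi_1(Ts)\langle\xi,q\rangle\Lambda,\qquad H_0=\chi_0(Ts)\Lambda.$$
Both have mean zero. Since $\partial_r^*H=-\partial_r(H\varphi_d)/\varphi_d$,
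$$\partial_r^*H_\xi=-T\chi_1'(Ts)\langle\xi,q\rangle\Lambda,\qquad\partial_r^*H_0=-T\chi_0'(Ts)\Lambda.$$
These functions are supported on $\Omega$ and orthogonal to $R_0$. Integrating in $(s,q)$, their inner products with the first term of (9) are $\langle\theta',\xi\rangle$ and $\langle\theta',r\rangle/T$, respectively.

We next bound the norms. On the supports we have $|s|\le(B+1)/T$, and
$$|H|+|\nabla H|\lesssim(T+B)(1+|\langle\xi,q\rangle|)(1+|\langle r_\perp,q\rangle|)\Lambda.$$
Also $\Lambda\le e^{C(B+B^2/T^2)}e^{s\langle r_\perp,q\rangle}/\varphi(t)$. Square the first bound, use one factor of $\Lambda$ as the change of measure, and integrate. Since $\varphi(t)\asymp Tp$, this gives
$$\|H\|_{1,2}\le J/\sqrt p,\qquad J=\exp\big(C_0(B+B^2/T^2)\big),$$
where $C_0\ge1$ depends only on $\kappa$.

**Progress.** Test (9) against these functions. Lemma 2.1, the definition of $\nu_i$ and (8) give
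$$T|\theta'_\perp|+|\langle\theta',r\rangle|\lesssim J(\zeta+|g|\zeta+\nu/\lambda). \tag{10}$$
The same bound holds for $|1-g\langle v,\hat v\rangle|=|\langle\theta',r\rangle-\langle\theta'_\perp,r_\perp\rangle|$.

Choose $\omega_0^2\le1/(64C_0)$ and $B\ge64C_0K^2$. Then $J\le e^{B^2/(32\rho^2)}$, so Lemma B.2 gives
$$J\zeta\lesssim\rho\sqrt K\,e^{-B^2/(32K^2)}. \tag{11}$$
Also $J\le e^{C_0(B+B^2)}$ and $\nu/\lambda\le2/C_*$. Taking first $B$ and then $C_*$ large makes $J\zeta$ and $J\nu/\lambda$ small. The bound on $|1-g\langle v,\hat v\rangle|$ then implies $|g|\lesssim1$.

Now
$$\theta-\frac v{\langle v,\hat v\rangle}=\theta'_\perp+\Big(g-\frac1{\langle v,\hat v\rangle}\Big)v_\perp,\qquad|v_\perp|\le K/T.$$
Normalizing two vectors of norm at least one does not increase their distance. So by (10), the new value of $\rho$ is $\rho'\lesssim KJ(\zeta+\nu/\lambda)$. For large $B$, (11) turns this into
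$$\rho'\le\rho/2+C'\nu_i/\lambda_i,$$
with $C'$ independent of $C_*$. If $C_*\ge4C'/\omega_0$, the condition $\rho\le\min(K,\omega_0T)$ is preserved. Since $\nu_i/\lambda_i\ge n^{-2}$, after $O(\log n)$ steps we have $\rho\le3C'\nu_i/\lambda_i\le C_*\nu_i/\lambda_i$. ∎

## Appendix D: Omitted proofs from the warm starts (Sections 3.2–3.4)

**Proof of Lemma 3.3.** Take $\nu\in[\nu_i,2\nu_i]$ and let $\mathcal S=\mathcal T(\mathcal T^*\mathcal T+\nu^2I)^{-1/2}$. The contribution of $f$ to $\mathcal T(w)$ is $\sum_ja_j\varphi(t_j)\langle w,u_j\rangle v_jv_j^\top$. We therefore have an orthogonal decomposition
$$\Xi=\sum_js_jv_jv_j^\top+\sum_aw_aN_a,\qquad w=(\mathcal T^*\mathcal T+\nu^2I)^{-1/2}\zeta.$$
Here $\operatorname{Cov}(w)\preceq\nu^{-2}I$. Also $\operatorname{Cov}(s)\preceq(\Gamma^{\circ2})^{-1}\preceq\kappa^2I$, because $\|\mathcal S\|\le1$. Thus
$$\mathbb E|\Xi v_i|^2\lesssim\sum_j\Gamma_{ij}^2+\nu^{-2}\sum_a|N_av_i|^2\lesssim1.$$
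It follows that $|(I-\Pi)v_i|^2\lesssim1/M$. By construction, $\mathbb E(\Pi\Xi\Pi)^2\preceq MI$.

Let $c=(\mathcal T^*\mathcal T+\nu^2I)^{1/2}u_i^*/(a_i\varphi(t_i))$. Since $a_i\varphi(t_i)\ge\lambda_i\varphi(t_0)\ge C_*\nu_i\varphi(t_0)$, for large $C_*$ we have
$$\|\mathcal Sc-v_iv_i^\top\|_F\le\frac{\sqrt2}{C_*\varphi(t_0)},\qquad|c|^2=\|\mathcal Sc\|_F^2+\frac{\nu^2|u_i^*|^2}{a_i^2\varphi(t_i)^2}\le4.$$
Apply Lemma 3.2 to $\Pi\Xi\Pi$ and $G=\Pi(\mathcal Sc)\Pi$, with accuracy $\omega_0/20$. For large $M$ and $C_*$, with probability at least $1/\mathrm{poly}$ a positive multiple of $\Pi\Xi\Pi$ is within $\omega_0/10$ of $v_iv_i^\top$. Its top eigenvector is then within $\omega_0$ of $\pm v_i$. ∎

**Proof of Lemma 3.5.** Let $R$ be the function inside the norm. Let $\hat\beta,\hat G$ be the functions of Section 3.4.1 for the pair $(v,t)$. For $i\in S$, there are scalars $c_i,c_i'$ with
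$$\partial_{v_i^*}R=\lambda_i\langle w,u_i\rangle G_i+c_i\hat G+c_i'.$$
By (7) and Lemma B.3, for large $K_1$ the $2\times2$ matrix of covariances between $(\beta_i,\hat\beta)$ and $(G_i,\hat G)$ has a bounded inverse. So some centered combination $H_i$ of $\beta_i$ and $\hat\beta$ satisfies
$$\mathbb E[H_iG_i]=1,\qquad\mathbb E[H_i\hat G]=0,\qquad\|H_i\|_{1,2}\lesssim1.$$
Then $\mathbb E[R\,\partial^*_{v_i^*}H_i]=\lambda_i\langle w,u_i\rangle$, and Lemma 2.1 finishes the proof. ∎

**Proof of Lemma 3.8.** We first prove the population versions.

(a) Let $r'=X_0^{1/2}(f-h_0)$. By (6) and (7), we have $\|r'\|,\|\Psi_S\|\lesssim\sqrt E$ and $|\mathbb E\langle r-r',\Psi_S\rangle|\lesssim E/\sqrt Q$.

Let $\mathrm{he}_j$ be the orthonormal Hermite polynomials. Let $\hat\sigma_i(j)$ and $\hat\psi_i(j)$ be the coefficients of $\sigma(z_i-t_i)$ and $\psi_i$. Then $\hat\psi_i(0)=0$, and for $i\in S$,
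$$|\hat\psi_i(j)|\lesssim s_j:=\|\mathrm{he}_j(z)\mathbf 1\{z\ge t_0\}\|\le1.$$
Degree one contributes $O(s_1E)$ to $\mathbb E\langle r',\Psi_S\rangle$.

For $j\ge2$, we use $\mathbb E[\mathrm{he}_j(z_i)\mathrm{he}_j(z_l)]=\Gamma_{il}^j$. The first bound in (2) gives $\sum_la_l^2\hat\sigma_l(j)^2|\tilde u_l|^2\lesssim\|r'\|^2\lesssim E$. By the second bound, degree $j$ contributes
$$\sum_{i\in S}\lambda_ia_i|\tilde u_i|^2\hat\sigma_i(j)\hat\psi_i(j)+O\big((1-\kappa^{-2})^{j-2}s_jE\big).$$
Each $s_j$ tends to zero as $t_0\to\infty$. By dominated convergence, the error terms sum to $o(1)E$.

For the main terms, $\hat\sigma_i(1)=p_i$ and $\hat\psi_i(1)=\mathbb E\beta_i$. Integration by parts gives
$$a_i\sum_{j\ge2}\hat\sigma_i(j)\hat\psi_i(j)=a_i\big(\mathbb E[\beta_i\mathbf 1\{z_i>t_i\}]-p_i\mathbb E\beta_i\big)=\lambda_i\operatorname{Cov}(\beta_i,G_i)\gtrsim\lambda_i.$$
By (6), $\mathbb E\langle r,\Psi_S\rangle\gtrsim E$ for large $Q$ and $t_0$.

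(b) On $I_i$ we have $|z_i-t_i|\le1$, and the component of $x$ in $v_i^\perp$ is an independent standard Gaussian.

(c) Since $\xi_i\perp v_i$, we have $\psi_i\langle\xi_i,x\rangle=\partial^*_{v_i}(\beta_i\langle\xi_i,x\rangle)$ and $\|\beta_i\langle\xi_i,x\rangle\|_{1,2}\lesssim|\xi_i|$. Apply Lemma 2.1.

(d) For rank at most $D=\lceil T_i^2\rceil$,
$$\mathbb E(|Px|^2-s)_+\le4e^{-s/4}\,\mathbb Ee^{|Px|^2/4}\le4e^{-s/4}2^{D/2}.$$
This is at most $p_i/2$ when $s=CT_i^2$.

It remains to pass to the sample. We have $E,p_i\ge1/\mathrm{poly}$. Properties (a)–(c) follow from estimating polynomially many means of polynomial variance to inverse polynomial accuracy, so Chebyshev's inequality suffices. In (d), the summand is subexponential and $|x|^2$-Lipschitz in $P$. Apply Bernstein's inequality on a net of $e^{\mathrm{poly}}$ projectors, and use $\hat{\mathbb E}|x|^2\le2d$ to extend to all $P$. ∎

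## Appendix E: Putting things together

*Proof of Theorem 1.1.* The constants $\omega_0,\gamma,K_0,K_1$ depend only on $\kappa$. Choose the others in this order.

1. Take $Q$ large enough for Proposition 3.6 and Theorem 3.7.
2. Take $t_0\ge\max\{1,\,2K_0/\omega_0,\,2K_1/\omega_0\}$ large enough for Theorem 3.7.
3. Put $K=\max\{4K_0,4K_1,1+t_0\}$.
4. Take $B$ and then $C_*$ as in Theorem 3.1 and Lemma 3.3.

Hidden constants may now depend on these choices.

**Finding the units.** By Lemma 3.3 and Theorem 3.1, step 1 finds every good unit with $t_i\le t_0$, with high probability.

Consider a round of step 2 in which $E>QC_*^2\mathrm{OPT}_+$. By Proposition 3.6 and Theorem 3.7, with high probability we refine the direction of a point within $\max(K_0,K_1)$ of $t_iv_i$, for some $i\in S$. The distance from this direction to $v_i$ is at most
$$2\max(K_0,K_1)/t_i\le\min(\omega_0,K/T_i).$$
So unit $i$ is found. The set $S$ never grows, and therefore $E\lesssim\mathrm{OPT}_+$ after $k$ rounds. By Lemma 3.4, the final value of (5) is $\lesssim\mathrm{OPT}_+$.

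At most $m^2+1$ pairs are active in any round. The number of pairs added per round is thus bounded by a fixed polynomial, and the total time is polynomial. Polynomially many repetitions bring the total failure probability below $\delta/2$.

**Assembling the network.** Let $P$ project onto the top $k$ eigenvectors of $\mathbb E\,yy^\top$. Since $f$ takes values in a $k$-dimensional subspace, $\|y-Py\|\le\|e\|$. For $l\in\mathcal L\cup\{0\}$, put $c_l=\|X_l^{1/2}(Py-h_l)\|^2$. The upper constraint in (5) gives $\sum_lc_l\lesssim\mathrm{OPT}_+$.

We use the following theorem of [CHS16]. Given positive semidefinite $N\times N$ matrices $Y_l$, one can compute in polynomial time weights $s_l\ge0$, of which $O(N)$ are nonzero, with $\sum Y_l\preceq\sum s_lY_l\preceq2\sum Y_l$. Apply it to the block-diagonal matrices $(PX_lP)|_{\operatorname{range}P}\oplus(c_l)$, which have size $k+1$. This gives $O(k)$ nonzero weights with
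$$\sum_ls_lPX_lP\succeq\kappa^{-2}P,\qquad\sum_ls_lc_l\lesssim\mathrm{OPT}_+.$$

Define $h(x)$ as the minimizer, over $u\in\operatorname{range}P$, of
$$q_x(u)=\sum_ls_l\big|X_l^{1/2}(u-h_l(x))\big|^2.$$
Strong convexity gives $\kappa^{-2}|Py-h(x)|^2\le q_x(Py)$. Taking expectations yields $\|y-h\|^2\lesssim\mathrm{OPT}_+$.

The minimizer is a fixed linear function of the $h_l(x)$ with $s_l\neq0$. So $h$ consists of $O(k)$ ReLU units and an affine map into $\operatorname{range}P$. The affine map takes $2k$ more units, since $z=\sigma(z)-\sigma(-z)$.

**Estimation error.** All expectations are estimated on fresh samples, and convex programs are solved to exponentially small error. The following accuracies change the bounds above only by constant factors.

- In (4), restrict the variables to a ball of polynomial radius. It contains the comparison point of Appendix C, because good units have $a_i\ge1/n$. Inverse polynomial accuracy in the coefficients gives objective error at most $\nu^2/W^2$, which preserves (8).
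- In Section 3.2, estimate $\mathcal T$ to Frobenius error $\sqrt{\varepsilon/k}\le\nu_i$.
- In (5), the Gram matrix of the features of $h_l$ is known, and $y$ is bounded. So $h_l$ can be estimated in $L^2$, and $\Sigma_l$ in operator norm, to any inverse polynomial accuracy. Since the $X_l$ sum to at most $\kappa^2I$, the objective changes by at most $\varepsilon$. Estimating $P$ and the $c_l$ likewise adds $O(\varepsilon)$.

Polynomially many samples achieve all these accuracies with probability at least $1-\delta/2$. ∎
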